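# Inexact Bregman Proximal Steps in Sublinear Time: Multicommodity Flow and Transport in $\widetilde O(m+n/\varepsilon)$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flow and transport problems in which several commodities share the edge capacities of a graph with $n$ vertices and $m$ edges. The fastest known first-order methods need about $1/\varepsilon$ passes over the edges to reach accuracy $\varepsilon$. For any fixed number of commodities, we compute a $(1+\varepsilon)$-approximate concurrent flow in an undirected graph in $\widetilde O(m+n/\varepsilon)$ operations. This improves Sherman's bound $\widetilde O(m/\varepsilon)$ and is nearly linear for all $\varepsilon\ge n/m$. The same running time holds, with an additive guarantee, for directed minimum-cost multicommodity flow and for capacity constrained optimal transport of several commodities. The algorithm is an inexact Bregman proximal method based on the two-point condition of Yang and Toh. We show that this condition can be met without forming either of its two points, so that an iteration costs $\widetilde O(n)$ amortized operations.

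**Keywords:** Bregman proximal method; inexact condition; multicommodity flow; capacity constrained optimal transport; expander decomposition.

## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ oriented edges and capacities $u_e>0$. Let $B$ be its incidence matrix, with columns $B_e$. This paper concerns the convex problem

$$
\min_x\ f(x):=\langle c,x\rangle+\|b-\mathcal Ax\|_{\mathcal S}\quad\text{s.t.}\quad x=(x_e)_{e\in E}\in\mathcal X:=\Sigma_K^E, \tag{1.1}
$$

where $\Sigma_K$ is the unit simplex in $\mathbb R^K$ and $b\in\mathbb R^{V\times q}$ lists the demands of $q$ commodities. Each edge divides its capacity among given *modes* $a_1,\dots,a_K\in[-1,1]^q$, and the residual is measured on a given family $\mathcal S$ of nonempty proper subsets of $V$:

$$
\mathcal Ax:=\sum_{e}u_eB_e\Big(\sum_i x_{ei}a_i\Big)^{\!\top},\qquad
\|r\|_{\mathcal S}:=\max_{S\in\mathcal S,\ l\le q}\frac{|\sum_{v\in S}r_{vl}|}{u(\partial S)} .
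$$

Here $u(\partial S)$ is the total capacity of the edges with exactly one end in $S$. Taking the signed unit vectors as modes gives undirected multicommodity flow. Taking zero and the unit vectors gives directed multicommodity flow, and on a bipartite graph it gives capacity constrained optimal transport (OT) with shared capacities.

Single-commodity flow problems can be solved in almost linear time [5]. In contrast, directed two-commodity flow at high accuracy is as hard as general linear programming [6], so the dependence on $\varepsilon$ is central. For undirected concurrent flow, Kelner et al. [11] obtained the running time $q^2m^{1+o(1)}/\varepsilon^2$. Sherman [16] improved this to $qm/\varepsilon$ up to logarithms, and Chen, Graur and Sidford [4] reached $qm^{1+o(1)}/\varepsilon$ on directed graphs. At high accuracy, van den Brand and Zhang [3] obtained $q^{2.5}\sqrt m\,n^{\omega-1/2}$ up to logarithms, where $\omega$ is the matrix multiplication exponent.

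The usual ways of avoiding full passes lose polynomial factors. Sparsification [9] leaves about $n/\varepsilon^2$ edges, which leads to a term $n/\varepsilon^3$. Coordinate methods give $m+\sqrt{mn}/\varepsilon$ for a single undirected commodity [17].

Our starting point is the inexact Bregman proximal point algorithm (iBPPA) of Yang and Toh [19]. For an objective $F$ and a kernel $\phi$, a special case of their condition reads

$$
0\in\partial F(\widetilde x^{k})+\gamma\big(\nabla\phi(x^{k})-\nabla\phi(x^{k-1})\big),\qquad \mathcal D_\phi(\widetilde x^{k},x^{k})\le\mu_k . \tag{1.2}
$$

The problem is evaluated at one point and the kernel at another. Yang and Toh introduced this to avoid a feasibility difficulty, and they observed that $\widetilde x^k$ sometimes need not be computed [19, Section 4.1]. Their inner solvers still process the whole transport plan. We ask how cheap an iteration can be if neither point is formed.

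The point $x^k$ will be stored through vertex potentials, and $\mathcal Ax^k$ will be estimated by sampling. Over $T$ iterations, the errors are typically of order $T^{-1/2}$, which is too large to be treated as a residual. However, we can arrange that the estimate is *exactly* $\mathcal A\widetilde x^k$ for a nearby feasible point $\widetilde x^k$. Condition (1.2) then charges only the squares of the errors.

Several ingredients come from earlier work. Karmarkar, O'Carroll and Sidford [10] use multiple proximal centers to control movement on dyadic time scales in matrix games, and our method is a sliding-window variant of that idea. Detecting large changes through expanders and dyadic tests comes from robust interior point methods [2], and was extended to several commodities in [3]. Weighting the primal kernel by the dual variables goes back to [16]. We also use a relative error test in the spirit of [18], reflected steps [12], dual stabilization [7] and multilevel sampling [8].

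Our contributions are the following. Throughout, $\widetilde O$ hides factors polynomial in $q$ and in logarithms; the precise convention is in Section 2.

1. We give an inexact Bregman proximal method for (1.1) with rate $\widetilde O(1/T)$. The weighted quadratic variation of its iterates is $\widetilde O(1)$, even when each edge is observed along its own worst sequence of times (Theorem 3.1).

2. We implement $T$ iterations in $\widetilde O(m+nT)$ operations in total. Hence (1.1) can be solved to accuracy $\varepsilon$ in $\widetilde O(m+n/\varepsilon)$ operations (Theorem 4.1).

3. We deduce that bound for $(1+\varepsilon)$-approximate undirected concurrent flow (Theorem 5.1), and for directed flow and capacity constrained OT with additive error (Theorem 5.2). For fixed $q$, a dense graph and $\varepsilon=1/n$, our bound is $\widetilde O(n^2)$. The bounds of [16] and [3] are $\widetilde O(n^3)$ and $\widetilde O(n^{\omega+1/2})$.

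Section 2 collects preliminaries. Section 3 analyzes the method and Section 4 implements it. The applications are in Section 5, and Section 6 concludes.

## 2 Notation and preliminaries

For a kernel $\phi$, let $\mathcal D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Expanding the definition gives the four points identity

$$
\langle\nabla\phi(y)-\nabla\phi(y'),x-x'\rangle=\mathcal D_\phi(x,y')-\mathcal D_\phi(x,y)+\mathcal D_\phi(x',y)-\mathcal D_\phi(x',y'). \tag{2.1}
$$

We use two kernels. The entropy $\psi(p):=\sum_s p_s(\log p_s-1)$ satisfies $\mathcal D_\psi(p,p')\ge\sum_s(\sqrt{p_s}-\sqrt{p'_s})^2$. On the positive points of $\Sigma_K$ we use the barrier $\phi$ and the metric $\rho$ given by

$$
\phi(x):=-\sum_i\log(Kx_i)=\mathcal D_\phi(x,\mathbf 1/K),\qquad
\rho(x,x'):=\frac12\Big(\sum_i\min\{1,\log^2(x_i/x'_i)\}\Big)^{1/2}.
$$

We have $e^t-1-t\ge\frac14\min\{1,t^2\}$ and $|x_i-x_i'|\le\max\{x_i,x_i'\}\min\{1,|\log(x_i/x_i')|\}$. Therefore

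$$
\rho(x,x')^2\le\mathcal D_\phi(x,x'),\qquad |x_i-x_i'|\le2\max\{x_i,x'_i\}\,\rho(x,x'),\qquad \|x-x'\|_1\le4\rho(x,x'). \tag{2.2}
$$

Fix a horizon $T=2^{L-1}\ge2$. For $\nu=0,\dots,L-1$, let $\pi_\nu$ be proportional to $2^{-\nu}$, with $\sum_\nu\pi_\nu=1$. Then $2^{-\nu-1}\le\pi_\nu\le2^{-\nu}$. For a sequence $y^0,\dots,y^T$ in a metric space and nondecreasing positive weights $w^k$, define

$$
\operatorname{Var}_w(y):=\max_{0\le k_0<k_1<\dots\le T}\ \sum_{t\ge1}w^{k_{t-1}}\operatorname{dist}(y^{k_{t-1}},y^{k_t})^2 .
$$

Our first lemma is a Rademacher–Menshov type estimate.

**Lemma 2.1 (Chaining).** We have
$$\operatorname{Var}_w(y)\le4L\sum_\nu\pi_\nu\sum_{k=2^\nu}^Tw^{k-2^\nu}\operatorname{dist}(y^{k-2^\nu},y^k)^2 .$$

*Proof.* Fix a shift $s\in\{0,\dots,T-1\}$. Call $[k-2^\nu,k]$ a grid interval if $k\equiv s \pmod{2^\nu}$. Each $[k_{t-1},k_t]$ splits into at most $2L$ grid intervals, and different values of $t$ use different grid intervals. The triangle inequality, Cauchy–Schwarz and the monotonicity of $w$ give
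$$\operatorname{Var}_w(y)\le2L\sum w^{k-2^\nu}\operatorname{dist}(y^{k-2^\nu},y^k)^2,$$
where the sum is over the grid intervals in $[0,T]$. Now average over $s$. An interval of length $2^\nu$ is a grid interval for a fraction $2^{-\nu}\le2\pi_\nu$ of the shifts. ∎

**Lemma 2.2.** Let $x,x'\in\Sigma_K$ be positive and let $x_j=\max_ix_i$. Put $\ell_i(y):=1/y_i-1/y_j$. If $x_i|\ell_i(x')-\ell_i(x)|\le\delta\le1/(2K)$ for all $i$, then $|x_i/x_i'-1|\le3K\delta$ for all $i$.

*Proof.* Let $t:=1/x_j'-1/x_j$. Then $x_i/x_i'-1=x_it+\delta_i$ with $|\delta_i|\le\delta$. Multiplying by $x_i'$ and summing over $i$ gives $|t|\langle x,x'\rangle\le\delta$. Hence $|x_j-x_j'|=|t|x_jx_j'\le\delta$, and so $x_j'\ge1/(2K)$. It follows that $x_i|t|\le x_j|t|\le2K\delta$. ∎

We impose the following normalization.

**Assumption A.** The capacities lie in $[1,U]$, $K\ge2$, and each vertex belongs to at most $h$ members of $\mathcal S$. Moreover, $\sum_e\|c_e\|_\infty\le1$ and $\|b\|_{\mathcal S}\le1$.

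Every $x\in\mathcal X$ satisfies $\|\mathcal Ax\|_{\mathcal S}\le1$. Thus the last condition holds whenever $\mathcal Ax=b$ has a solution in $\mathcal X$, and $-1\le f\le3$ on $\mathcal X$.

The notation $\widetilde O$ hides factors polynomial in $q$, $K$, $h$ and $\log(nU/\varepsilon)$. We will take $T=\widetilde O(1/\varepsilon)$. We count operations on real numbers, including $\exp$ and $\log$. We also count the solution of a scalar equation $\sum_{i\le K}(\vartheta-\theta_i)^{-1}=1$, $\vartheta>\max_i\theta_i$, as $\widetilde O(1)$ operations (see Remark 4.1). "With high probability" means with probability at least $1-n^{-C}$ for any fixed $C$. Randomized subroutines are run with failure probability inverse polynomial in $nT$.

We need two published results. A graph is a $\kappa_0$-expander if every cut has at least $\kappa_0$ times as many edges as the smaller of the degree sums of its two sides. The congestion of a single-commodity flow $\chi\in\mathbb R^E$ is $\max_e|\chi_e|/u_e$.

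**Proposition 2.1 ([15, Theorems 1.2 and 1.3]).**

(i) Given a graph with $m$ edges, one can find, with high probability and in $O(m\log^4m/\kappa_0)$ time, a vertex partition whose parts induce $\kappa_0$-expanders and are joined by $O(\kappa_0m\log^3m)$ edges.

(ii) Let a $\kappa_0$-expander with $m$ edges undergo $D\le\kappa_0m/10$ online edge deletions. In total time $O(D\log m/\kappa_0^2)$ one can maintain a growing set of *pruned* vertices whose degree sum is at most $8D/\kappa_0$. The unpruned vertices induce a $\kappa_0/6$-expander, where degrees count all undeleted edges.

**Proposition 2.2 ([13, Theorem 3.3 and Corollary 3.4], [14]).** In an undirected capacitated graph, each of the following can be computed with high probability in $\widetilde O(m)$ time.

(i) A flow that meets a given single-commodity demand with at most twice the least possible congestion.

(ii) A family $\mathcal S$ with $h=O(\log n)$, namely the clusters of a hierarchical decomposition, such that every $r\in\mathbb R^V$ with zero sum can be routed with congestion at most $\Lambda_0\|r\|_{\mathcal S}$. Here $1\le\Lambda_0=O(\log^4n)$.

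The next lemma is a version of the dynamic expander decomposition of [1]. We include the proof because we need expansion with respect to the original degrees.

**Lemma 2.3 (Pieces).** There is $\kappa\in(0,1]$ with $1/\kappa=\widetilde O(1)$ for which the following holds with high probability. Let an initially empty subgraph of $G$ change by at most $T$ batches of deletions and insertions. One can maintain a collection of *pieces*. A piece $H$ is created as a graph $(V_H,E_H)$ with degrees $d_v\ge1$. Its vertices and edges are initially *live* and may later die, and live edges join live vertices. Moreover:

(i) The live edges of the current pieces partition the current edge set, and $\sum_H|V_H|=\widetilde O(n)$ over the current pieces.

(ii) If $W,W'$ partition the live vertices of a piece, then at least $\kappa\min\{d(W),d(W')\}$ of its live edges join $W$ and $W'$. Here $d(W):=\sum_{v\in W}d_v$.

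(iii) The running time and the total size of all pieces ever created are $\widetilde O(1)$ per edge update, in the amortized sense.

*Proof.* Choose $1/\kappa_0=\widetilde O(1)$ so that Proposition 2.1(i) cuts at most half of the edges. Repeating on the cut edges partitions any edge set into $\kappa_0$-expanders, with each vertex in $O(\log m)$ of them. These expanders are the pieces.

Pass each deletion to the pruning algorithm of its piece. Whenever more than $3d_v/4$ edges at a vertex $v$ have been passed, pass its remaining edges too. Suppose that $D_0$ deletions are requested and $D$ edges are passed. The vertices at which the extra rule was applied have degree sum at most $2D$. Hence $D\le D_0+D/2$, that is, $D\le2D_0$. If $D$ would exceed $\kappa_0|E_H|/10$, discard the piece.

A vertex is live if it is unpruned and has an unpassed edge. It then has at least $d_v/4$ unpassed edges. An edge is live if it is unpassed and both ends are live. Thus (ii) holds with $\kappa=\kappa_0/24$. At most $O(D_0/\kappa_0)$ edges die without a request, and we reinsert them.

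For insertions, keep the pieces in slots $0,\dots,\lceil\log_2m\rceil$. After the deletions of a batch, take the least $\nu$ such that the edges to be inserted and the live edges in slots $0,\dots,\nu$ number at most $2^\nu$. Discard the pieces in these slots, and partition all these edges into new pieces in slot $\nu$. By minimality of $\nu$, more than half of the edges are newly inserted or come from lower slots. An edge moves up $O(\log m)$ times per insertion, which gives (iii). Each vertex lies in $O(\log^2m)$ current pieces, which gives (i). ∎

**Lemma 2.4 (Routing and searching).** There is $\Lambda=\widetilde O(1)$, $\Lambda\ge2$, such that every piece has the following properties.

(i) Let $r$ be a vector on the live vertices with zero sum. There is a flow $\chi$ on the live edges with
$$B\chi=r,\qquad\|\chi\|_2^2\le\frac2{\kappa^2}\sum_v\frac{r_v^2}{d_v},\qquad\|\chi\|_\infty\le\Lambda\max_v\frac{|r_v|}{d_v}.$$

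(ii) Given $y\in\mathbb R^V$ and $\eta>0$, all live edges with $|B_e^\top y|\ge\eta$ can be listed in $\widetilde O(|V_H|+X)$ operations. Here $X$ is the number of live edges with $|B_e^\top y|>\eta/\Lambda$.

*Proof.* (i) Let $\mathbf L$ be the Laplacian of the live graph, let $\mathbf D:=\operatorname{Diag}(d)$, and let $P:=I-\frac12\mathbf D^{-1}\mathbf L$. The matrix $P$ is stochastic. By Lemma 2.3(ii) and Cheeger's inequality, its eigenvalues on the vectors of $d$-mean zero lie in $[0,1-\kappa^2/4]$.

Put $y:=\frac12\sum_{t\ge0}P^t\mathbf D^{-1}r$ and $\chi_e:=B_e^\top y$. Then $B\chi=\mathbf Ly=r$ and $\|\chi\|_2^2=\langle y,r\rangle$, which gives the first bound. Also,
$$\|P^t\mathbf D^{-1}r\|_\infty\le\min\{1,\sqrt{2m}\,(1-\kappa^2/4)^t\}\,\|\mathbf D^{-1}r\|_\infty .$$
Summing over $t$ gives the second bound with $\Lambda=O(\kappa^{-2}\log 2m)$.

(ii) Let $y_0$ be a $d$-weighted median of $y$ on the live vertices. Let $W_t$ be the set of live vertices with $y_v>y_0+t\eta/\Lambda$. At least $\kappa d(W_{t+1})$ live edges leave $W_{t+1}$. Each of them ends in $W_t\setminus W_{t+1}$ or is counted by $X$. Hence
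$$(1+\kappa)\,d(W_{t+1})\le d(W_t)+X .$$
For $t_0:=\lceil2\kappa^{-1}\log2m\rceil$, this gives $d(W_{t_0})\le1+X/\kappa$. The same bound holds for the corresponding set below the median. If $\Lambda>2t_0$, every edge to be listed has an end in one of these two sets, so it suffices to scan their edges. ∎

## 3 An inexact Bregman proximal method with dyadic centers

Let $N:=2q|\mathcal S|$, and index $\mathbb R^N$ by the triples $s=(S,l,\pm)$. Define
$$(\mathcal Rr)_s:=\pm\frac{\sum_{v\in S}r_{vl}}{u(\partial S)},\qquad\mathcal Y:=\{p\ge0:\|p\|_1\le1\}.$$
Then $f(x)=\max_{p\in\mathcal Y}\mathcal L(x,p)$, where
$$\mathcal L(x,p):=\langle c,x\rangle+\langle p,\mathcal R(b-\mathcal Ax)\rangle .$$
Let $\lceil t\rceil_2$ be the least integer power of two that is at least $t$. Write $k_\nu:=k-2^\nu$. A negative iteration index is read as $0$.

---

**Algorithm 1.** An inexact Bregman proximal method for (1.1)

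**Input:** $T=2^{L-1}$ and $\gamma:=10^4KL^3$. Set $x_e^0=\widetilde x_e^0=\mathbf 1/K$, $p^0=\mathbf 1/N$ and $g^0=\mathcal R(b-\mathcal Ax^0)$. Define $\bar p^0$ and $w^0$ by (3.2).

**For** $k=1,\dots,T$:

**Step 1.** Compute
$$p^k=\arg\min_{p\in\mathcal Y}\Big\{-\langle2g^{k-1}-g^{k-2},p\rangle+\gamma\sum_\nu\pi_\nu\mathcal D_\psi(p,p^{k_\nu})\Big\}. \tag{3.1}$$

**Step 2.** Set
$$\bar p_s^k=\Big\lceil\max_{k'\le k}p_s^{k'}\Big\rceil_2,\qquad w_e^k=\Big\lceil\frac1m+\sum_{s=(S,l,\pm):\ e\in\partial S}\frac{u_e}{u(\partial S)}\,\bar p_s^k\Big\rceil_2 . \tag{3.2}$$

**Step 3.** Let $x^k$ minimize over $\mathcal X$ the function
$$\mathcal L(x,p^k)+\sum_{e,\nu}\pi_\nu\Big[w_e^{k_\nu}\mathcal D_\phi(x_e,x_e^{k_\nu})+(w_e^k-w_e^{k_\nu})\mathcal D_\phi(x_e,x_e^0)\Big]. \tag{3.3}$$

**Step 4.** Set $g^k=\mathcal R(b-\mathcal A\widetilde x^k)$ for some positive $\widetilde x^k\in\mathcal X$.

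---

As in (1.2), the problem is evaluated at $\widetilde x^k$, while $x^k$ serves as a proximal center. We measure the movement of the iterates by
$$\mathcal V:=\sum_e\operatorname{Var}_{w_e}(x_e),\qquad\mathcal W:=\sum_s\operatorname{Var}_1(\sqrt{p_s}),$$
where the first sum uses the metric $\rho$. Our inexact condition is

$$
\mu:=\sum_{k=1}^T\sum_ew_e^k\,\mathcal D_\phi(\widetilde x_e^k,x_e^k)\le1+\frac{\mathcal V}{100L}. \tag{3.4}
$$

The solution of (3.1) is $p^k=\hat p/\max\{1,\|\hat p\|_1\}$, where
$$\log\hat p=\sum_\nu\pi_\nu\log p^{k_\nu}+(2g^{k-1}-g^{k-2})/\gamma .$$
Since $\|g^k\|_\infty\le2$ and $e^{6/\gamma}\le2$, it follows that

$$
p^k\le\bar p^k\le2\bar p^{k-1}. \tag{3.5}
$$

**Lemma 3.1 (Descent inequalities).** For every positive $x\in\mathcal X$ and every $p\in\mathcal Y$,

$$
\sum_{k=1}^T\big[\mathcal L(\widetilde x^k,p^k)-\mathcal L(x,p^k)\big]\le L\sum_ew_e^T\phi(x_e)+2\mu-\frac{\mathcal V}{8L}, \tag{3.6}
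$$

$$
\sum_{k=1}^T\big[\mathcal L(\widetilde x^k,p)-\mathcal L(\widetilde x^k,p^k)\big]\le\gamma L(1+\log N)+4-\frac{\gamma\mathcal W}{4L}+28\sqrt{(\mathcal V+2\mu)\mathcal W}. \tag{3.7}
$$

*Proof.* The function $\mathcal L(\cdot,p^k)$ is affine, and the minimizer of (3.3) is positive. By the optimality condition and (2.1), the $k$th term on the left of (3.6) equals

$$
\begin{aligned}
\sum_{e,\nu}\pi_\nu\Big\{&w_e^{k_\nu}\big[\mathcal D_\phi(x_e,x_e^{k_\nu})-\mathcal D_\phi(\widetilde x_e^k,x_e^{k_\nu})\big]+(w_e^k-w_e^{k_\nu})\big[\phi(x_e)-\phi(\widetilde x_e^k)\big]\\
&+w_e^k\big[\mathcal D_\phi(\widetilde x_e^k,x_e^k)-\mathcal D_\phi(x_e,x_e^k)\big]\Big\}.
\end{aligned}
$$

Put $\mathcal E_k:=\sum_ew_e^k[\mathcal D_\phi(x_e,x_e^k)-\phi(x_e)]$. This vanishes for $k\le0$, so
$$\sum_{k=1}^T(\mathcal E_{k_\nu}-\mathcal E_k)=-\sum_{k=T-2^\nu+1}^T\mathcal E_k\le2^\nu\sum_ew_e^T\phi(x_e).$$
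We have $\phi\ge0$, $w^k\ge w^{k_\nu}$ and $\sum_\nu\pi_\nu2^\nu\le L$. Thus the left side of (3.6) is at most
$$L\sum_ew_e^T\phi(x_e)+\mu-\sum_{k,e,\nu}\pi_\nu w_e^{k_\nu}\mathcal D_\phi(\widetilde x_e^k,x_e^{k_\nu}).$$
By (2.2) and the triangle inequality,
$$\mathcal D_\phi(\widetilde x_e^k,x_e^{k_\nu})\ge\tfrac12\rho(x_e^k,x_e^{k_\nu})^2-\mathcal D_\phi(\widetilde x_e^k,x_e^k).$$
Lemma 2.1 now gives (3.6).

For (3.7), the optimality condition of (3.1) gives
$$\langle2g^{k-1}-g^{k-2},p-p^k\rangle\le\gamma\sum_\nu\pi_\nu\big[\mathcal D_\psi(p,p^{k_\nu})-\mathcal D_\psi(p,p^k)-\mathcal D_\psi(p^k,p^{k_\nu})\big].$$
By Lemma 2.1 and $\mathcal D_\psi(p,p^0)\le1+\log N$, the right sides sum to at most $\gamma L(1+\log N)-\gamma\mathcal W/(4L)$.

The $k$th term on the left of (3.7) is $\langle g^k,p-p^k\rangle$. With $\delta^k:=g^k-g^{k-1}$, it remains to bound
$$\sum_{k=1}^T\langle\delta^k-\delta^{k-1},p-p^k\rangle=\langle\delta^T,p-p^T\rangle+\sum_{k=1}^{T-1}\langle\delta^k,p^{k+1}-p^k\rangle. \tag{3.8}$$
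For $s=(S,l,\pm)$ we have
$$|\delta_s^k|\le\sum_{e\in\partial S}\frac{u_e}{u(\partial S)}\|\widetilde x_e^k-\widetilde x_e^{k-1}\|_1\le2 .$$
So the first term on the right of (3.8) is at most $4$. Next, apply Jensen's inequality, (3.2) and (2.2), and pass from $\widetilde x^k$ to $\widetilde x^{k-1}$ through $x^k$ and $x^{k-1}$. This gives
$$\sum_{k,s}\bar p_s^{k-1}(\delta_s^k)^2\le\sum_{k,e}w_e^{k-1}\|\widetilde x_e^k-\widetilde x_e^{k-1}\|_1^2\le48(\mathcal V+2\mu).$$
By (3.5), $|p_s^{k+1}-p_s^k|\le4(\bar p_s^{k-1})^{1/2}\,\big|\sqrt{p_s^{k+1}}-\sqrt{p_s^k}\big|$. Cauchy–Schwarz and $4\sqrt{48}<28$ bound the last sum in (3.8) by $28\sqrt{(\mathcal V+2\mu)\mathcal W}$. ∎

**Theorem 3.1 (Iteration complexity and movement).** Suppose that Assumption A and (3.4) hold. Let $f^*$ be the optimal value of (1.1), and let $\bar x:=T^{-1}\sum_{k=1}^T\widetilde x^k$. Then

$$
T\big(f(\bar x)-f^*\big)+\frac{\mathcal V}{16L}\le\Gamma:=\gamma L(2+\log N).
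$$

*Proof.* Let $x^*$ be optimal and put $x:=(1-1/T)x^*+x^0/T$. Then $\phi(x_e)\le KL$ and $\mathcal L(x,p^k)\le f(x)\le f^*+4/T$.

Since $\max_kp_s^k\le2/N+2\operatorname{Var}_1(\sqrt{p_s})$, we have $\|\bar p^T\|_1\le4+4\mathcal W$. Hence
$$\|w^T\|_1\le2(1+\|\bar p^T\|_1)\le10+8\mathcal W .$$
We also have
$$28\sqrt{(\mathcal V+2\mu)\mathcal W}\le\frac{\mathcal V+2\mu}{32L}+6272L\,\mathcal W .$$
Add (3.6) and (3.7) and maximize over $p$. We obtain
$$
T(f(\bar x)-f^*)\le\gamma L(1+\log N)+10KL^2+8+3\mu-\frac{3\mathcal V}{32L}-\Big(\frac\gamma{4L}-8KL^2-6272L\Big)\mathcal W .
$$
The last bracket is positive because $K,L\ge2$. Condition (3.4) gives $3\mu\le3+\mathcal V/(32L)$. Finally, $10KL^2+11\le\gamma L$. ∎

**Remark 3.1 (Role of the centers).** With a single center, the descent inequality controls only the squared distances between consecutive iterates. Such a bound allows every edge to oscillate about $\sqrt T$ times. Since $w_e^k\ge1/m$, Theorem 3.1 shows that an average edge changes by a constant factor only $\widetilde O(1)$ times.

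## 4 Implementation in $\widetilde O(m+nT)$ operations

### 4.1 Implicit iterates

Step 1 and the maps $\mathcal R$ and $\mathcal R^*$ cost $\widetilde O(n)$ per iteration. Each $\bar p_s^k$ changes $O(\log N)$ times, and each edge crosses at most $2h$ members of $\mathcal S$. Hence all updates of the weights $w_e^k$ cost $\widetilde O(m)$ in total. Each weight takes $\widetilde O(1)$ values, since $1/m\le w_e^k\le2+8qh$.

For Step 3 we store only
$$z^k:=\sum_\nu\pi_\nu z^{k_\nu}+\mathcal R^*p^k\in\mathbb R^{V\times q},\qquad\beta_k:=\sum_\nu\pi_\nu\beta_{k_\nu}+1,$$
with $z^0=0$ and $\beta_0=0$. By induction, $1=\beta_1\le\beta_2\le\dots\le\beta_T\le T$. Induction on the optimality condition of (3.3) gives

$$
\frac1{x_{ei}^k}=\vartheta_e^k-\frac{u_eB_e^\top z^ka_i-\beta_kc_{ei}}{w_e^k}, \tag{4.1}
$$

where the scalar $\vartheta_e^k$ is determined by $x_e^k\in\Sigma_K$. So any single block $x_e^k$, present or past, can be evaluated in $\widetilde O(1)$ operations.

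Each entry of $\mathcal A^*\mathcal R^*p^k-c$ has absolute value at most $2$. The numerator in (4.1) therefore has absolute value at most $2\beta_k$. Comparing $x_{ei}^k$ with the largest coordinate of $x_e^k$ gives

$$
x_{ei}^k\ge\frac1{K+4mT}. \tag{4.2}
$$

Fix an edge $e$ and modes $i\ne j$. Write
$$\ell^k:=\frac1{x_{ei}^k}-\frac1{x_{ej}^k},\qquad y_{ij}^k:=\frac{z^k(a_j-a_i)}{\beta_k}\in\mathbb R^V .$$
If $1\le k'<k$ and $w_e^{k'}=w_e^k=w$, then (4.1) yields an identity in which the costs cancel:

$$
\ell^k-\frac{\beta_k}{\beta_{k'}}\ell^{k'}=\frac{u_e\beta_k}w\,B_e^\top\big(y_{ij}^k-y_{ij}^{k'}\big). \tag{4.3}
$$

### 4.2 Detecting the edges that move

Set
$$\zeta:=\frac1{100K},\qquad\eta:=\frac\zeta{27KL},\qquad\lambda:=\frac\eta{6\Lambda}.$$
Each edge $e$ keeps a *snapshot* $\hat x_e=x_e^{\tau_e}$ from the iteration $\tau_e$ at which it was last *refreshed*. Its *pivot* $j_e$ is the index of a largest coordinate of $\hat x_e$.

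For each $i\ne j_e$, the pair $(e,i)$ has *type* $(i,j_e,w_e^{\tau_e},\alpha)$, where $\alpha$ is the power of two with $\alpha\le u_e\hat x_{ei}<2\alpha$. By (4.2), there are $\widetilde O(1)$ types. The pairs of one type form a subgraph of $G$, which we maintain by Lemma 2.3. A refresh deletes the old pairs of the edge and inserts the new ones.

The *stretch* of a pair $(e,i)$ of type $(i,j,w,\alpha)$ over $[k',k]$ is
$$\frac{\alpha\beta_k}w\,\big|B_e^\top(y_{ij}^k-y_{ij}^{k'})\big| .$$

A *phase* starts at $k=1$. A new phase starts whenever $\beta_k$ exceeds $1+\lambda$ times its value at the start of the current phase. At the start of a phase we refresh every edge. At any other iteration $k$ we do the following.

1. Consider each interval $[k',k]$ in the current phase whose length is a power of two dividing $k$. Apply Lemma 2.4(ii) to every piece to list the pairs of stretch at least $\eta$. Mark the edge of a listed pair if $\tau_e\le k'$.
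2. Refresh the marked edges and the edges whose weight has just changed.

**Lemma 4.1 (Accuracy of the snapshots).** After iteration $k$, we have $|\hat x_{ei}/x_{ei}^k-1|\le\zeta$ for all $e$ and $i$. In particular, $|x_{ei}^k-\hat x_{ei}|\le2\zeta\hat x_{ei}$.

*Proof.* Suppose that $\tau:=\tau_e<k$, and let $i\ne j:=j_e$. The interval $[\tau,k]$ lies in one phase, and the weight of $e$ is constant on it. It splits into at most $2L$ tested intervals. Since $e$ was not marked, the stretch of $(e,i)$ on each of them is less than $\eta$.

We have $u_e\hat x_{ei}<2\alpha$, and $\beta$ varies by a factor of at most $1+\lambda\le2$ in a phase. So (4.3) gives
$$\hat x_{ei}\,|\ell^k-(\beta_k/\beta_\tau)\ell^\tau|\le8L\eta .$$
As $0\le\hat x_{ei}\ell^\tau\le1$, it follows that $\hat x_{ei}|\ell^k-\ell^\tau|\le8L\eta+\lambda\le9L\eta$. Apply Lemma 2.2. ∎

**Lemma 4.2 (Cost of detection).** The number of refreshes and the total size of all pieces are $\widetilde O(m(1+\mathcal V))$. The work in this subsection is $\widetilde O(m(1+\mathcal V)+nT)$.

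*Proof.* Consider a tested interval $[k',k]$. Call an edge $e$ a *witness* for it if $\tau_e\le k'$ at the time of the test, $w_e^k=w_e^{k'}$, and some pair $(e,i)$ has stretch greater than $6\lambda$.

We claim that a witness satisfies $\rho(x_e^{k'},x_e^k)\ge\lambda/4$. Otherwise $|x_{et}^{k'}/x_{et}^k-1|\le\lambda$ for every mode $t$. By Lemma 4.1, both $1/x_{ei}^{k'}$ and $1/x_{ej_e}^{k'}$ are at most $2/\hat x_{ei}$. Hence
$$|\ell^k-\ell^{k'}|\le4\lambda/\hat x_{ei},\qquad|\ell^{k'}|\le2/\hat x_{ei}.$$
By (4.3) and $\alpha\le u_e\hat x_{ei}$, the stretch is then at most $4\lambda+2\lambda$. This contradiction proves the claim.

Tested intervals of equal length do not overlap, and all weights are at least $1/m$. Thus there are at most $16Lm\mathcal V/\lambda^2$ witnesses over all tests.

Every refresh is due to a new phase, a change of weight, or a witness. There are $O(L/\lambda)$ phases. This bounds the number of refreshes, and Lemma 2.3(iii) then bounds the cost and total size of the pieces.

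Since $\eta/\Lambda=6\lambda$, a test costs $\widetilde O(n)$ plus $\widetilde O(1)$ for each pair of stretch greater than $6\lambda$. The edge of such a pair is a witness or is refreshed during $(k',k]$. Each refresh lies in at most $L$ of these intervals, and the bound on the work follows. ∎

### 4.3 Meeting the inexact condition

Since each block $x_e$ sums to one,

$$
\mathcal Ax=\sum_eu_eB_ea_{j_e}^\top+\sum_H\Big(\sum_{e\text{ live in }H}B_e\,u_ex_{ei}\Big)(a_i-a_j)^\top . \tag{4.4}
$$

Here $H$ runs over the current pieces, and $(i,j,w,\alpha)$ is the type of $H$. The first sum changes only at refreshes and is maintained exactly. We estimate each inner sum separately.

Let $H$ be created at iteration $k_0$. For $e\in E_H$, put $\xi_e^t:=u_ex_{ei}^{k_0+t}$ as long as $e$ is live in $H$ after the updates of iteration $k_0+t$. Afterwards, put $\xi_e^t:=\xi_e^{t-1}$. The snapshot of a live edge does not change, so Lemma 4.1 gives

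$$
\alpha/2\le\xi_e^t\le3\alpha,\qquad|\xi_e^t-\xi_e^{t'}|\le\alpha\qquad\text{for all }t,t'. \tag{4.5}
$$

We keep an estimate $\sigma^t\in\mathbb R^{V_H}$ of $\sum_{e\in E_H}B_e\xi_e^t$. The vector $\sigma^0$ is computed exactly. Let
$$Q:=\big\lceil57600K^2L^3/\kappa^2+(2\Lambda L/\zeta)^2\big\rceil .$$
For $t\ge1$, let $2^\nu$ be the largest power of two dividing $t$, and let $t':=t-2^\nu$. At each $v\in V_H$, average $4Q2^\nu$ independent copies of
$$d_vB_{ve}(\xi_e^t-\xi_e^{t'}),$$
where $e$ is uniform among the $d_v$ edges of $E_H$ at $v$. Take the median of $\widetilde O(1)$ such averages, and add it to $\sigma_v^{t'}$ to obtain $\sigma_v^t$.

The values $\xi^t$ are determined before these samples are drawn. By Chebyshev's inequality, the median argument and a union bound, with high probability the errors $\epsilon_v^t$ of all the estimated increments satisfy

$$
(\epsilon_v^t)^2\le\frac{d_v}{Q2^\nu}\sum_{e\in E_H:\ e\ni v}(\xi_e^t-\xi_e^{t'})^2 . \tag{4.6}
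$$

Now subtract from $\sigma^t$ the contribution of the dead edges, which is maintained exactly. Restrict the result to the live vertices, and subtract the multiple of $(d_v)$ that makes its sum zero. We use this vector in place of the inner sum for $H$ in (4.4).

**Lemma 4.3 (The estimate is exact at a nearby point).** Suppose that (4.6) holds. Then the estimate at iteration $k$ equals $\mathcal A\widetilde x^k$ for a positive $\widetilde x^k\in\mathcal X$ with

$$
|\widetilde x_{ei}^k-\hat x_{ei}|\le3\zeta\hat x_{ei}\qquad(i\ne j_e). \tag{4.7}
$$

These points satisfy $\mu\le\mathcal V/(100L)$. All the estimates together cost $\widetilde O(m(1+\mathcal V)+nT)$ operations.

*Proof.* Fix a piece, and let $r^t$ be the error of $\sigma^t$. It is a sum of at most $L$ increment errors. An increment over an interval of length $2^\nu$ enters at most $2^\nu$ of the vectors $r^t$. So (4.5) and (4.6) give

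$$
\frac{|r_v^t|}{d_v}\le\frac{L\alpha}{\sqrt Q},\qquad\sum_t\sum_v\frac{(r_v^t)^2}{d_v}\le\frac{2L}Q\sum_t\|\xi^t-\xi^{t'}\|_2^2 .
$$

The true inner sum in (4.4) is supported on the live vertices and sums to zero. Restricting and centering therefore act only on the error. They at most double the first bound, and they preserve the second.

By Lemma 2.4(i), the remaining error equals $B\chi^t$ for a flow $\chi^t$ on the live edges, with

$$
\|\chi^t\|_\infty\le\zeta\alpha,\qquad\sum_t\|\chi^t\|_2^2\le\frac{4L}{\kappa^2Q}\sum_t\|\xi^t-\xi^{t'}\|_2^2 . \tag{4.8}
$$

These flows are used only in the analysis.

At iteration $k$, let $\chi_{ei}$ be the flow on the pair $(e,i)$ in its piece, and let $\alpha_{ei}$ be the last component of its type. Define
$$\widetilde x_{ei}^k:=x_{ei}^k+\frac{\chi_{ei}}{u_e}\quad(i\ne j_e),\qquad\widetilde x_{ej_e}^k:=x_{ej_e}^k-\sum_{i\ne j_e}\frac{\chi_{ei}}{u_e}.$$
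By (4.4), the estimate equals $\mathcal A\widetilde x^k$. Lemma 4.1 and (4.8) give (4.7).

The relative change of a coordinate $i\ne j_e$ is at most $2|\chi_{ei}|/\alpha_{ei}$. Since $u_ex_{ej_e}^k\ge\alpha_{ei}/2$ for every such $i$, the relative change of the pivot is at most $2\sum_i|\chi_{ei}|/\alpha_{ei}\le1/2$. Thus $\widetilde x^k$ is positive. The inequality $s-\log(1+s)\le s^2$ for $|s|\le1/2$ and Cauchy–Schwarz give

$$
\mathcal D_\phi(\widetilde x_e^k,x_e^k)\le4K\sum_{i\ne j_e}\frac{\chi_{ei}^2}{\alpha_{ei}^2}. \tag{4.9}
$$

By (2.2) and (4.5), $|\xi_e^t-\xi_e^{t'}|$ is at most $6\alpha$ times the $\rho$-distance between the values of $x_e$ at the ends of $[k_0+t',k_0+t]$, after this interval is truncated to the time when $e$ is live. Fix $e$, $i$ and $\nu$. The truncated intervals, over all pieces, do not overlap. On each of them the weight of $e$ equals the weight $w$ of the piece. Hence
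$$\sum_H\frac w{\alpha^2}\sum_t\|\xi^t-\xi^{t'}\|_2^2\le36KL\,\mathcal V .$$
Together with (4.8) and (4.9), this yields
$$\mu\le\frac{576K^2L^2}{\kappa^2Q}\,\mathcal V\le\frac{\mathcal V}{100L}.$$

It remains to count operations. Over the first $t$ iterations of a piece, the numbers $2^\nu$ sum to at most $Lt$. Sampling therefore costs $\widetilde O(|V_H|)$ per iteration on average, and $\widetilde O(nT)$ in all by Lemma 2.3(i). The vectors $\sigma^0$ and the contributions of dead edges cost $\widetilde O(1)$ per edge of each piece. Lemma 4.2 bounds their total cost. ∎

### 4.4 Total complexity

**Theorem 4.1 (Total complexity).** Suppose that Assumption A holds, and let $\varepsilon\in(0,1)$. With high probability, one can compute an explicit $x\in\mathcal X$ with $f(x)\le f^*+\varepsilon$ in $\widetilde O(m+n/\varepsilon)$ operations.

*Proof.* Choose a power of two $T=\widetilde O(1/\varepsilon)$ with $2\Gamma/T\le\varepsilon$, and run the implementation above. By Lemma 4.3, it is with high probability a run of Algorithm 1 that satisfies (3.4). Theorem 3.1 gives
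$$f(\bar x)\le f^*+\varepsilon/2,\qquad\mathcal V\le16L\Gamma=\widetilde O(1).$$
By Lemmas 4.2 and 4.3, the run costs $\widetilde O(m+nT)$.

The point $\bar x$ has not been computed, so we construct a substitute. Let $\hat x^k$ and $j_e^k$ be the snapshots and pivots after iteration $k$. Put $\check x:=T^{-1}\sum_k\hat x^k$. For $i\ne j$, define
$$u_e^{ij}:=\frac1T\sum_{k:\ j_e^k=j}u_e\hat x_{ei}^k,\qquad\chi_e^{ij}:=\frac1T\sum_{k:\ j_e^k=j}u_e(\widetilde x_{ei}^k-\hat x_{ei}^k).$$
With $\mathbf e_i$ the $i$th unit vector, we have

$$
\bar x_e=\check x_e+\frac1{u_e}\sum_{i\ne j}\chi_e^{ij}(\mathbf e_i-\mathbf e_j). \tag{4.10}
$$

The vectors $\check x$ and $u^{ij}$ can be computed from the list of refreshes. The demand $B\chi^{ij}$ is also known. It is the time average of the summed estimates of the pieces with modes $(i,j)$, minus $Bu^{ij}$.

By (4.7), $|\chi^{ij}|\le3\zeta u^{ij}$. Apply Proposition 2.2(i) with capacities $u^{ij}$ on each component of their support. By (4.2), the ratios of the positive capacities are polynomially bounded. We obtain flows $\chi'^{ij}$ with
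$$B\chi'^{ij}=B\chi^{ij},\qquad|\chi'^{ij}|\le6\zeta u^{ij}.$$
Define $x$ by the right side of (4.10) with $\chi'$ in place of $\chi$. Then $\mathcal Ax=\mathcal A\bar x$.

A pivot is a largest coordinate of its snapshot, so $\sum_{j\ne i}(u_e^{ij}+u_e^{ji})\le Ku_e\check x_{ei}$. Consequently $|x-\check x|\le0.06\,\check x$ and $|\bar x-\check x|\le0.03\,\check x$. Hence both $x$ and $2\bar x-x$ lie in $\mathcal X$. They have the same image under $\mathcal A$, and therefore
$$f(x)=2f(\bar x)-f(2\bar x-x)\le2f(\bar x)-f^*\le f^*+\varepsilon .\qquad∎$$

**Remark 4.1 (The scalar equation).** Bisection in (4.1), followed by normalization, gives $x_e^k$ to relative error $\delta$ in $\widetilde O(\log(1/\delta))$ operations. Suppose these values are used for the snapshots and for $\xi$. In Lemma 4.1, the bound $8L\eta+\lambda$ increases by $O(\delta)$ and stays below $9L\eta$. In Lemma 4.3, the bound on $\mu$ changes by a constant factor and by an additive $\widetilde O(mT\delta^2)$. Increasing $Q$ by a constant factor and taking $\delta$ inverse polynomial therefore preserves (3.4). This is the purpose of the constant $1$ in that condition.

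## 5 Application to multicommodity flow and optimal transport

In this section, $\mathcal S$ and $\Lambda_0$ come from Proposition 2.2(ii), and $K\le2q$. Thus $\widetilde O$ hides only factors polynomial in $q$ and $\log(nU/\varepsilon)$. A flow is a matrix $F\in\mathbb R^{E\times q}$. A point $x\in\mathcal X$ defines the flow $F(x)$ with rows $u_e\sum_ix_{ei}a_i^\top$, and $BF(x)=\mathcal Ax$.

### 5.1 Undirected concurrent flow

Let $b\ne0$ have zero column sums. The maximum concurrent flow problem is equivalent to
$$\mathrm{OPT}:=\min\{\operatorname{cong}(F):BF=b\},\qquad\operatorname{cong}(F):=\max_e\frac1{u_e}\sum_l|F_{el}| .$$

**Theorem 5.1.** Let $\varepsilon\in(0,1)$. With high probability, one can compute a flow $F$ with $BF=b$ and $\operatorname{cong}(F)\le(1+\varepsilon)\mathrm{OPT}$ in $\widetilde O(m+n/\varepsilon)$ operations.

*Proof.* Counting flow across cuts gives $\|b\|_{\mathcal S}\le\mathrm{OPT}$. Routing the commodities separately gives $\mathrm{OPT}\le q\Lambda_0\|b\|_{\mathcal S}$.

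Let $t$ lie between these two bounds. Apply Theorem 4.1 with demand $b/t$, modes $\pm\mathbf e_1,\dots,\pm\mathbf e_q$, cost $c=0$ and accuracy $\varepsilon':=\varepsilon/(6q\Lambda_0)$. Accept $t$ if the output $x$ satisfies $f(x)\le\varepsilon'$.

The convex hull of the modes is the $\ell_1$ unit ball. So $f^*=0$ whenever $t\ge\mathrm{OPT}$, and every such $t$ is accepted. With $\widetilde O(1)$ calls, bisection finds an accepted $t\le(1+\varepsilon/3)\mathrm{OPT}$.

The flow $tF(x)$ has congestion at most $t$, and its residual demand has $\mathcal S$-norm at most $t\varepsilon'$. By Proposition 2.2, each column of the residual can be routed in $\widetilde O(m)$ operations with congestion at most $2\Lambda_0t\varepsilon'$. The combined flow meets $b$ exactly. Its congestion is at most $(1+\varepsilon/3)t\le(1+\varepsilon)\mathrm{OPT}$. ∎

For $q=2$, the identity $|s|+|t|=\max\{|s+t|,|s-t|\}$ reduces this problem to single-commodity flow. The interest of Theorem 5.1 therefore begins at three commodities.

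### 5.2 Directed flow and capacity constrained transport

We now require the flow to follow the orientation of the edges:

$$
\mathrm{OPT}:=\min\Big\{\langle C,F\rangle:\ BF=b,\ \ F\ge0,\ \ \sum_lF_{el}\le u_e\ \text{ for all }e\Big\}. \tag{5.1}
$$

**Theorem 5.2.** Suppose that (5.1) is feasible. Let $\varepsilon\in(0,1)$, and let $M>0$ satisfy $M\ge\sum_eu_e\max_l|C_{el}|$. With high probability and in $\widetilde O(m+n/\varepsilon)$ operations, one can compute $F\ge0$ that obeys all capacities and satisfies
$$\langle C,F\rangle\le\mathrm{OPT}+\varepsilon M,\qquad\Big|\sum_{v\in S}(b-BF)_{vl}\Big|\le\varepsilon\,u(\partial S)\quad\text{for all }S\subseteq V\text{ and all }l .$$

*Proof.* Use the modes $0,\mathbf e_1,\dots,\mathbf e_q$, and define $c$ by $c_{ei}:=u_e\langle C_e,a_i\rangle/M$, where $C_e$ is row $e$ of $C$. Put
$$\Delta(x):=\langle c,x\rangle-\mathrm{OPT}/M\in[-2,2],\qquad R(x):=\|b-\mathcal Ax\|_{\mathcal S},\qquad\varepsilon':=\frac\varepsilon{2\Lambda_0}.$$
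It suffices to find $x\in\mathcal X$ with $\Delta(x)\le\varepsilon'$ and $R(x)\le2\varepsilon'$. Indeed, each column of the residual can then be routed in the undirected graph with congestion at most $\varepsilon$, which gives the bound on every cut.

For $\theta\in[0,1]$, apply Theorem 4.1 with cost $\theta c$ and accuracy $\varepsilon'$. Comparison with an optimal solution of (5.1) shows that the output $x_\theta$ satisfies
$$\theta\Delta(x_\theta)+R(x_\theta)\le\varepsilon' .$$
If $R(x_1)\le2\varepsilon'$, take $x=x_1$. Otherwise, since $R(x_0)\le\varepsilon'$, bisection finds $\theta<\theta'\le\theta+\varepsilon'/2$ with $R(x_\theta)\le2\varepsilon'<R(x_{\theta'})$.

Choose $t\in[0,1]$ with $tR(x_\theta)+(1-t)R(x_{\theta'})=2\varepsilon'$, and set $x:=tx_\theta+(1-t)x_{\theta'}$. By convexity, $R(x)\le2\varepsilon'$. Averaging the two guarantees gives
$$\theta'\Delta(x)+2\varepsilon'\le\varepsilon'+2(\theta'-\theta)\le2\varepsilon' .$$
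Hence $\Delta(x)\le0$. ∎

On a complete bipartite graph with $n$ vertices on each side, (5.1) is capacity constrained OT for $q$ commodities. Suppose that the total mass is $1$ and the total capacity is $O(1)$. This holds, for example, when the capacity matrix is a constant multiple of the product of the aggregate marginals. Theorem 5.2 is invariant under a common scaling of $u$ and $b$. Applied with singletons $S$, it gives plans with marginal error $O(\varepsilon)$ in $\ell_1$ and cost at most $\mathrm{OPT}+O(\varepsilon\|C\|_\infty)$, in $\widetilde O(n^2+n/\varepsilon)$ operations.

## 6 Concluding remarks

The two-point condition of Yang and Toh was designed to make inexact Bregman steps verifiable. Combined with dyadic proximal centers, it also allows a step to cost far less than one pass over the variables. For a fixed number of commodities, this lowers the complexity of approximate undirected concurrent flow from $\widetilde O(m/\varepsilon)$ to $\widetilde O(m+n/\varepsilon)$.

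Three limitations remain. First, our dependence on $q$ is polynomial, whereas it is linear in [16] and [4]. Second, our directed guarantee is additive, and we do not obtain the multiplicative guarantee of [4] in this running time. Third, the constants and logarithmic factors are large, and we make no claim about practical performance.
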